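# THE OPTIMAL TRADEOFF BETWEEN SUBOPTIMALITY AND SMOOTHED CONSTRAINT VIOLATION IN CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalty methods for federated learning (FL) with nonlinear constraints gain feasibility by giving up objective accuracy. We prove that every method faces this tradeoff, and we determine it up to universal constants. Consider convex problems with $m\ge2$ clients, $L_f$-smooth objectives and $L_g$-smooth Moreau-smoothed penalties. The server selects $s$ clients in each of $R$ rounds. Let $D$ be the initial distance to a solution, let $\Delta$ be the gap between the constrained and unconstrained optimal values, and set
$$\Gamma=\frac1{R^2}+\frac{\min\{m,sR\}}{s^2R^2}.$$
If a method guarantees suboptimality $\alpha D^2$ in all dimensions, with $L_f\Gamma\lesssim\alpha\lesssim L_f$, then its worst-case smoothed violation is $\Omega(L_g\Gamma\Delta/\alpha)$. This holds for randomized methods with any finite number of local steps, even from a strictly feasible start arbitrarily close to a solution. An accelerated penalty method attains the bound. Thus, at objective rate $R^{-1/2}$ and fixed $s$, the best violation rate is $R^{-1/2}$ uniformly in $m$ and $R^{-3/2}$ for fixed $m$. If $D$ is known up to a constant factor and a bound on $\Delta$ is known, the tradeoff disappears up to logarithms, with constant success probability.

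## 1 INTRODUCTION

In constrained FL, a shared model has to meet a separate requirement at each client. We study the convex problem
$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad h_i(x)\le0,\quad i=0,1,\dots,m,\tag{1}$$
where $h_0$ is public and $(f_i,h_i)$ belongs to client $i$. Following the AdaP-SCAFFOLD paper (Anonymous, 2027), we measure infeasibility by
$$\bar g_\eta\triangleq g_{0,\eta}+\frac1m\sum_{i=1}^m g_{i,\eta},\qquad g_{i,\eta}\triangleq r_\eta\circ h_i .$$
Here $r_\eta(u)$ equals $0$ for $u\le0$, $u^2/(2\eta)$ for $0\le u\le\eta$, and $u-\eta/2$ for $u\ge\eta$. Methods start at the origin. We write $x^*$ for the minimum-norm solution, $f^*=f(x^*)$, $D=\|x^*\|$ and $\Delta=f^*-\inf f$.

**Motivation.** AdaP-SCAFFOLD needs neither a constraint qualification nor an estimate of $D$. Apart from terms involving noise and gradients at $x^*$, its convex guarantees have the form
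$$\mathbb E[f(\bar x)-f^*]\le\alpha D^2,\qquad \mathbb E[\bar g_\eta(\bar x)]\le\beta\,(\Delta+\alpha D^2),\tag{2}$$
with $\alpha,\beta=\widetilde O(R^{-1/2})$. Its authors observe that faster penalty growth improves one bound and worsens the other. Moreover, the second bound stays positive as $D\to0$, so a warm start does not make it small. We ask whether a different method could avoid either feature.

**Background and gaps.** Classical lower bounds control each error separately, in terms of $D$. They vanish as $D\to0$, so they do not restrict the coefficient of $\Delta$ in (2).

The same gap appears on a single machine in simple bilevel optimization, where $f$ is minimized over the minimizers of a smooth convex function. There, accelerated regularization gives pairs of rates $(R^{-a},R^{-(2-a)})$ on unbounded domains (Merchav et al., 2024). On a domain of known diameter, both errors can be $\widetilde O(R^{-2})$ (Zhang et al., 2024). We know of no earlier lower bound that explains this difference.

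**Contributions.** Let $\beta^*(\alpha)$ be the infimum of those $\beta$ for which some $R$-round method satisfies (2). The guarantee must hold in every dimension, on all instances of Assumption 2.1 with exact gradients and identical $f_i$.

*(I) A lower bound on the product of the two rates.* For $m\ge2$ and $\alpha\le L_f/144$, we prove $\alpha\beta^*(\alpha)=\Omega(L_g\Gamma)$. The method may be randomized, select clients adaptively and know the objective in advance.

*(II) A matching method.* For $\alpha\ge1152L_f\Gamma$, an accelerated penalty method gives $\alpha\beta^*(\alpha)=O(L_g\Gamma)$. It also handles noisy, heterogeneous objectives, and it needs neither $D$ nor $\Delta$.

*(III) The cause of the tradeoff.* Suppose the server knows a bound $B\ge D$, together with bounds on $\Delta$ and on the noise and heterogeneity. Then it can reach violation $\widetilde O(L_g\Gamma B^2)$ with constant probability, losing only logarithmic factors in the objective. The polynomial dependence on $\Delta$ is therefore the cost of not knowing $D$.

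**Related work.** Our hard instances use the alternating chains of Arjevani & Shamir (2015) and Woodworth & Srebro (2016). The rates that make up $\Gamma$ are familiar from unconstrained finite sums and from interpolation (Woodworth & Srebro, 2016, 2021; Novoselov et al., 2026). The closest lower bounds are those of Zhang et al. (2024). They use chains to show that zero-respecting methods cannot control $|f-f^*|$, and they bound the two one-sided errors separately. Our new step couples the errors: an objective guarantee on one instance forces infeasibility on another.

Carmon & Hinder (2024) study the price of an unknown distance in stochastic optimization without functional constraints. Our obstruction needs no gradient noise. Penalty methods for many constraints appear in Mishchenko & Richtárik (2018) and Ebrahimi et al. (2026). Zhang & Lan (2022) obtain accelerated bounds that depend on Lagrange multipliers. Our algorithm combines known devices: control variates (Karimireddy et al., 2020), momentum toward a snapshot (Allen-Zhu, 2017; Lan et al., 2019), and minibatch acceleration under interpolation.

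Table 1: Coefficients in (2).

| Result | $\alpha$ | $\beta$ |
|---|---|---|
| AdaP-SCAFFOLD (upper bound) | $\widetilde O(R^{-1/2})$ | $\widetilde O(R^{-1/2})$ |
| Optimal, general | $L_f\Gamma\lesssim\alpha\lesssim L_f$ | $\Theta(L_g\Gamma/\alpha)$ |
| Optimal, $m\ge sR$ and $s\le R$ | $R^{-1/2}$ | $\Theta(L_g\,s^{-1}R^{-1/2})$ |
| Optimal, $2\le m\le sR$ | $R^{-1/2}$ | $\Theta(L_g(1+m/s^2)R^{-3/2})$ |

## 2 ALGORITHM OUTLINE

We first fix the problem class and the communication model.

**Assumption 2.1.** Problem (1) is feasible, and the following hold for given $\eta,L_f,L_g>0$.

(i) Each $f_i$ is convex and $L_f$-smooth, and $\inf f>-\infty$.

(ii) Calls to the gradient oracle of $f_i$ are conditionally independent and unbiased, with variance at most $\sigma^2$.

(iii) Each $h_i$ is convex with a Lipschitz gradient, and $\{h_i\le0\}$ is bounded.

(iv) Each $g_{i,\eta}$ is $L_g$-smooth.

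**Remark 2.2.** Anonymous (2027, Proposition 3.6) derives (iv), for some finite $L_g$, from (iii). The upper bounds of that paper use the smoothness of the constraints only through $L_g$, so we index the class by $L_g$ too. We impose no separate numerical bound on the curvature of $h_i$. Proposition 4.3 shows that such a bound would not help when $m\ge8sR$.

**Definition 2.3 (Methods).** In each of $R$ rounds, the server selects at most $s\le m$ clients and sends them arbitrary messages. Each selected client makes up to $H$ adaptive oracle calls and sends an arbitrary reply. A call at $x\in\mathbb R^n$ returns $h_i(x)$, $\nabla h_i(x)$ and a stochastic gradient of $f_i$. All parties have unlimited memory and shared randomness. The server outputs a point $\bar x$.

For a penalty $\rho>0$, put $F_i=f_i+\rho(g_{0,\eta}+g_{i,\eta})$ and $F=f+\rho\bar g_\eta$. Let $\widetilde\nabla F_i$ be the gradient estimate that averages $H$ fresh samples. Let $\mathbb B(B)$ be the closed ball of radius $B$ about the origin, and let $\Pi$ denote projection.

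**Algorithm 1** Accelerated penalty method with control variates

**Input:** $\alpha>0$ and $B\in(0,\infty]$.

1. Set $M=\min\{\lceil m/s\rceil,R\}$. Let $K$ be the largest integer with $(2K-1)M\le R$. Put
$$w_j=\min\{j,s\},\quad W_j=\sum_{l\le j}w_l,\quad \gamma=\frac1{\alpha W_MK(K+1)},\quad\rho=\frac{\alpha}{2304L_g\Gamma}.$$
2. Initialize $\hat x_1=x=z=\hat c=0$ and $c_i=0$ for all $i$.
3. For $k=1,\dots,K$, with $\lambda=2/(k+1)$:
   - If $k\ge2$, visit all clients in $M$ rounds. Set $c_i=\widetilde\nabla F_i(\hat x_k)$ and $\hat c=\frac1m\sum_ic_i$.
   - For $j=1,\dots,M$, put $\theta=w_j/W_j$, draw a uniform $s$-subset $\mathcal S$ of clients, and compute
$$\begin{aligned}y&=(1-\theta)x+\theta\big((1-\lambda)\hat x_k+\lambda z\big),& v&=\hat c+\tfrac1s\textstyle\sum_{i\in\mathcal S}\big(\widetilde\nabla F_i(y)-c_i\big),\\ z^+&=\Pi_{\mathbb B(B)}(z-\gamma kw_jv),& x^+&=y+\theta\lambda(z^+-z).\end{aligned}$$
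     Then replace $(x,z)$ by $(x^+,z^+)$.
   - Set $\hat x_{k+1}=x$.

**Output:** $\bar x=\hat x_{K+1}$.

The method uses $(2K-1)M\le R$ rounds. The first epoch needs no sweep, because zero control variates already equal the penalty gradients at $x^*$.

## 3 OPEN AND CLOSED CHAIN CONSTRAINTS

We now build the hard instances. The objective rewards increasing one coordinate $t$, and chains of constraints force hidden coordinates to increase with it. In an open instance, $t$ can reach $B$. In a closed instance, one extra link at the end of one chain keeps $t$ near zero.

Fix $B,\mu>0$, $\varepsilon\in(0,1]$, and positive integers $d\le m/2$, $T$ and $n_0$. Put
$$\delta=\frac{\varepsilon^2B}{128\,T\sqrt{dT}}.$$
A point $x$ consists of its first coordinate $t$ and $dT$ blocks of $n_0$ coordinates, indexed by $(p,j)\in[d]\times[T]$.

**Definition 3.1 (Chains).** Choose an index $\iota_{p,j}\in[n_0]$ in each block, and let $u_{p,j}(x)$ be the corresponding coordinate. Set $u_{p,0}=t/(8\sqrt{dT})$ and $u_{p,T+1}=0$. *Link $j$ of chain $p$* is the inequality
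$$u_{p,j-1}(x)-u_{p,j}(x)\le\delta .$$
An *open* instance has links $1,\dots,T$ in every chain. A *closed* instance also has link $T+1$ in one chain $p^*$.

**Definition 3.2 (Client functions).** Split the clients as evenly as possible into $2d$ groups, two per chain. One group holds the odd links of its chain, and the other holds the even links. Let $\mathcal P_i$ be the polyhedron defined by the links of client $i$. Put $C_i=\mathcal P_i\cap\mathbb B(2B)$ and $C_0=\mathbb B(2B)$, and define
$$h_i(x)=\sqrt{\eta L_g}\,\Big(r_\delta(\operatorname{dist}(x,C_i))-\frac\delta2\Big)+\frac{L_g}2\Big[\operatorname{dist}(x,C_i)-\delta-\sqrt{\eta/L_g}\Big]_+^2 .$$
All clients share one of the two $\mu$-smooth objectives
$$f^{\rm c}(x)=\frac\mu2(t-B)^2,\qquad f^{\rm sc}(x)=\frac\mu2\|x-Be_1\|^2 .$$

**Proposition 3.3 (Properties of the chains).**

(I) *Regularity.* Each $h_i$ satisfies Assumption 2.1(iii)–(iv), with $h_i(0)<0$ and
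$$g_{i,\eta}(x)=\tfrac{L_g}2\operatorname{dist}^2\big(x,C_i+\mathbb B(\delta)\big).$$
The pair $(h_i(x),\nabla h_i(x))$ is determined by $x$ and $\Pi_{C_i}(x)$.

(II) *Solutions.* The following hold for both objectives.

(II-i) In an open instance, $D\le\sqrt2B$, and $t<B/2$ implies $f(x)-f^*\ge\mu B^2/9$. For $f^{\rm c}$, also $\Delta=0$.

(II-ii) In a closed instance, $D\le\varepsilon B$ and $\Delta\le\mu B^2/2$.

(III) *Violation.* Suppose $t\ge B/2$. Suppose also that either $\|x\|>3B$, or $u_{p,T}(x)\le\delta/2$ for at least $7d/8$ chains. Then, in both kinds of instance,
$$\bar g_\eta(x)\ge\frac{L_gB^2}{2^{15}\,dT^2}.$$

## 4 MAIN COMPLEXITY GUARANTEES

This section states the results. The remaining proofs are in Appendix A.

**Technical challenges.** On a closed instance, returning the origin is an excellent answer. The lower bound must therefore force the method to move. The objective guarantee on open instances does so, as long as the method cannot tell the two kinds apart. For the upper bound, $F(x)-f^*$ can be negative, so such terms cannot be discarded from a recursion. The weights in Algorithm 1 make them telescope exactly.

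**Theorem 4.1 (Lower bound).** Let $m\ge2$, $1\le s\le m$, $R,H\ge1$, $\eta,L_g,B>0$, $0<\mu\le L_f$ and $\varepsilon\in(0,1]$. Fix $f\in\{f^{\rm c},f^{\rm sc}\}$, known to all parties. There is a dimension $n$ such that, for every method, at least one of the following holds.

(i) On some open instance, which has $D\le\sqrt2B$,
$$\mathbb P\big[f(\bar x)-f^*\ge\mu B^2/9\big]>1/8 .$$

(ii) On some closed instance, which has $D\le\varepsilon B$ and $\Delta\le\mu B^2/2$,
$$\mathbb P\big[\bar g_\eta(\bar x)\ge2^{-24}L_g\Gamma B^2\big]\ge1/2 .$$

All these instances satisfy Assumption 2.1 with $\sigma=0$, and the origin is strictly feasible.

**Corollary 4.2 (Arbitrary objective guarantees).** Let $m\ge2$ and let $\varphi$ be nondecreasing. Suppose a method satisfies $\mathbb E[f(\bar x)-f^*]\le\varphi(D)$ in every dimension whenever $\sigma=0$, the $f_i$ are identical and $\Delta=0$. Let $B,\bar\Delta>0$ satisfy
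$$36\,\varphi(\sqrt2B)\le\bar\Delta\le L_fB^2/2 .$$
Then, for every $\varepsilon\in(0,1]$, some closed instance with $D\le\varepsilon B$ and $\Delta\le\bar\Delta$ has
$$\mathbb E[\bar g_\eta(\bar x)]\ge2^{-25}L_g\Gamma B^2 .$$

The functions $h_i$ of Section 3 can have large curvature unless $\eta$ is small. With many clients, nearly affine constraints suffice.

**Proposition 4.3 (Nearly affine constraints).** In the setting of Theorem 4.1, suppose $m\ge8sR$ and $L_gB^2\le\eta sR$. For all sufficiently small $\omega>0$, there is a family of instances in dimension $8sR+1$ that satisfy Assumption 2.1 and Slater's condition, and have $\nabla^2h_i=2\omega I$. For every method, either the conclusion of Theorem 4.1(i) holds on some member, or some member with $D=0$ and $\Delta=\mu B^2/2$ has
$$\mathbb E[\bar g_\eta(\bar x)]\ge2^{-19}L_gB^2/(sR).$$
This remains true if each selected client discloses its entire function $h_i$.

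For the upper bounds, define
$$\nu^2=\frac{\sigma^2}H+\frac1m\sum_{i=1}^m\|\nabla f_i(x^*)-\nabla f(x^*)\|^2 .$$

**Theorem 4.4 (Upper bound).** Let Assumption 2.1 hold and let $\alpha\ge1152L_f\Gamma$. Put $\mathcal E=\alpha D^2+18\nu^2/(\alpha sR)$. Algorithm 1 with $B=\infty$ satisfies the following.

(i) [Suboptimality] $\ \mathbb E[f(\bar x)-f^*]\le\mathcal E$.

(ii) [Infeasibility] $\ \mathbb E[\bar g_\eta(\bar x)]\le\dfrac{2304L_g\Gamma}{\alpha}\,(\Delta+\mathcal E)$.

**Corollary 4.5 (Optimal tradeoff).** If $m\ge2$ and $1152L_f\Gamma\le\alpha\le L_f/144$, then
$$2^{-32}L_g\Gamma\le\alpha\,\beta^*(\alpha)\le2304\,L_g\Gamma .$$

**Remark 4.6 (Consequences for AdaP-SCAFFOLD).** On the instances in the hypothesis of Corollary 4.2, every $\nabla f_i(x^*)$ vanishes. Theorem 4.1(i) of Anonymous (2027) then reduces to $\alpha D^2$ with $\alpha=\widetilde\Theta(R^{-1/2})$. So, for large $R$, our lower bound applies to every method that retains that objective guarantee.

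- For fixed $m$, the infeasibility complexity $\widetilde O(\epsilon^{-2})$ improves to $O(\epsilon^{-2/3})$. This exponent is optimal for bounds of the form (2).
- For such bounds that hold uniformly in $m$, with $s$ fixed, the exponent in $\epsilon^{-2}$ cannot be improved. The AdaP-SCAFFOLD bounds also contain an initial control-variate term that grows with $m$. Theorem 4.4 attains both $R^{-1/2}$ rates without that term and without logarithms.
- Strong convexity does not remove the obstruction. Closed instances with $f^{\rm sc}$ have $G_*=\|\nabla f(x^*)\|\le\mu B$. A method that avoids alternative (i) therefore has violation $\Omega(L_g\Gamma G_*^2/\mu^2)$, however small $D$ is.

**Remark 4.7 (Simple bilevel optimization).** With $m=s=2$, one round simulates a first-order query to $\bar g_\eta$. This function is convex and $2L_g$-smooth, and its minimizers form the feasible set. Hence a single-machine first-order method with outer error $O(D^2R^{-a})$, $a>0$, and inner error $O((D^2+\Delta)R^{-b})$ must have $a+b\le2$, if the constants depend only on smoothness. The exponents of accelerated regularization are thus optimal among such bounds. In particular, the diameter in the simultaneous rates of Zhang et al. (2024) cannot be replaced by $D$.

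**Theorem 4.8 (Known distance).** Let Assumption 2.1 hold. Suppose the server knows $B>0$, $\bar\Delta$ and $\bar\nu$ with $B\ge D$, $\bar\Delta\ge\Delta$ and $\bar\nu\ge\nu$. Define
$$\alpha_0=\max\Big\{1152L_f\Gamma,\ \frac{\bar\nu}{B\sqrt{sR}}\Big\},\qquad J=1+\Big\lceil\log_2\max\Big\{1,\frac{\bar\Delta}{\alpha_0B^2}\Big\}\Big\rceil .$$
For every $\tau\in(0,1)$, there is a method with at most $2JR$ rounds such that, with probability at least $1-\tau$,
$$f(\bar x)-f^*\le\frac{CJ}\tau\Big(L_f\Gamma B^2+\frac{\bar\nu B}{\sqrt{sR}}\Big),\qquad \bar g_\eta(\bar x)\le\frac{CJ}\tau L_g\Gamma B^2 .$$
Here $C$ is a universal constant.

## 5 CONCLUSION

A method that promises suboptimality $\alpha D^2$ must allow for solutions at distance about $\sqrt{\Delta/\alpha}$. In the worst case it incurs the violation associated with that radius, even when the true solution is nearby. An accelerated penalty method incurs only a constant factor more.

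These results have three limits. The hard instances depend on $R$ and have small Slater margins, so they do not exclude faster asymptotic rates on a fixed instance or bounds involving multipliers. For $m<8sR$, a separate curvature bound on $h_i$ may permit a better tradeoff. Finally, when $K\ge2$, Algorithm 1 requires the server to schedule sweeps over the clients.

## A TECHNICAL APPENDICES

### A.1 Proof of Proposition 3.3

**(I)** The function $r_\delta\circ\operatorname{dist}(\cdot,C_i)$ is the Moreau envelope of the distance to $C_i$, so it is convex and $1/\delta$-smooth. The second term of $h_i$ is $L_g/2$ times the squared distance to a convex set. Thus $h_i$ is convex and smooth, and its value and gradient depend only on $x-\Pi_{C_i}(x)$.

Put $e=\operatorname{dist}(x,C_i)-\delta$. There are three cases:

- If $e<0$, then $h_i(x)<0$. This includes $x=0\in C_i$.
- If $0\le e\le\sqrt{\eta/L_g}$, then $h_i(x)=\sqrt{\eta L_g}\,e\le\eta$.
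- If $e>\sqrt{\eta/L_g}$, then $h_i(x)=L_ge^2/2+\eta/2>\eta$.

In each case $r_\eta(h_i(x))=L_g[e]_+^2/2$, which gives the stated formula and $L_g$-smoothness. The set $\{h_i\le0\}=C_i+\mathbb B(\delta)$ is bounded.

We record two facts for later use. First, the links of one client involve disjoint coordinates, and their normals have squared norm at most $2$. In particular, points of $C_i+\mathbb B(\delta)$ satisfy those links with $3\delta$ in place of $\delta$. Second, for $f^{\rm sc}$ the solution is the projection of $Be_1$ onto a convex set containing $0$. Writing $t^*$ for its first coordinate, we get
$$\|x^*\|^2\le Bt^*.\tag{3}$$

**(II-i)** Let $x^\circ$ have $t=B$, $u_{p,j}=B/(8\sqrt{dT})$ for all $p$ and $j\le T$, and zeros elsewhere. It is feasible, and $\|x^\circ\|^2=65B^2/64$. It minimizes $f^{\rm c}$ globally. For $f^{\rm sc}$, it shows $f^*\le\mu B^2/128$, while (3) gives $D\le B$. For either objective, $t<B/2$ implies
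$$f(x)-f^*\ge\mu B^2\Big(\frac18-\frac1{128}\Big)\ge\frac{\mu B^2}9 .$$

**(II-ii)** Since $0$ is feasible, $\Delta\le f(0)=\mu B^2/2$ and $t^*\ge0$. Summing the $T+1$ relaxed links of chain $p^*$ gives
$$t^*\le8\sqrt{dT}\cdot3\delta(T+1)\le\tfrac38\varepsilon^2B .$$
For $f^{\rm sc}$, the claim follows from (3).

For $f^{\rm c}$, take a solution. Keep $t^*$, clip each $u_{p,j}$ to $[0,t^*/(8\sqrt{dT})]$, and set all other coordinates to zero. The resulting point $x'$ has norm at most $2t^*\le\varepsilon B$. Clipping does not increase any $[u_{p,j-1}-u_{p,j}]_+$. Since the normals of $\mathcal P_i$ are orthogonal, it follows that $\operatorname{dist}(x',\mathcal P_i)\le\delta$. Projection onto $\mathcal P_i\ni0$ does not increase the norm, so also $\operatorname{dist}(x',C_i)\le\delta$. Hence $x'$ is a solution.

**(III)** If $\|x\|>3B$, then $g_{0,\eta}(x)\ge L_g(B-\delta)^2/2\ge L_gB^2/4$. Otherwise, take a chain with $u_{p,T}\le\delta/2$ and clients $i,i'$ from its two groups. Orthogonality and Cauchy–Schwarz give
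$$g_{i,\eta}+g_{i',\eta}\ge\frac{L_g}4\sum_{j=1}^T[u_{p,j-1}-u_{p,j}-3\delta]_+^2\ge\frac{L_g}{4T}\Big[\frac B{16\sqrt{dT}}-4T\delta\Big]_+^2\ge\frac{L_gB^2}{4096\,dT^2}.$$
Each group has at least $m/(4d)$ clients. Summing over at least $7d/8$ chains proves the claim. ∎

### A.2 Proof of Theorem 4.1

**Parameters.** Let $d$ be either $1$ or $\min\{\lfloor m/2\rfloor,sR\}$, and set
$$T=\lceil8R\min\{s,d\}/d\rceil,\qquad n_0=\lceil288(sRH+1)B^2/\delta^2\rceil .$$
In both cases $R\min\{s,d\}\ge d$, so $T\le9R\min\{s,d\}/d$. The two choices give, respectively,
$$\frac1{dT^2}\ge\frac1{81R^2}\qquad\text{and}\qquad\frac1{dT^2}\ge\frac{\min\{m,sR\}}{243s^2R^2}.$$
We take the better one, for which $1/(dT^2)\ge\Gamma/324$. Draw all $\iota_{p,j}$ and $p^*$ independently and uniformly.

**A reference run.** At the start of a round, let $q_p$ count the earlier rounds in which a client of chain $p$ was selected. In the *reference run*, the oracle of such a client is built from only those of its links with $j\le\min\{q_p+1,T\}$, together with the ball $\mathbb B(2B)$. This run does not depend on $p^*$.

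Call a chain *finished* if its final count is at least $T$. The counts sum to at most $R\min\{s,d\}$, so at most $d/8$ chains are finished.

Fix the random seed of the method. By induction, the state before each round is a function of the indices $\iota_{p,j}$ with $j\le q_p$. Conditional on these indices, the remaining ones are independent and uniform. During the round, a client of chain $p$ can additionally depend only on $\iota_{p,q_p+1}$, and only if it holds link $q_p+1$.

Accordingly, call block $(p,j)$ *hidden* from that client if

- $j\ge q_p+2$, when the client has the parity of $q_p+1$;
- $j\ge q_p+1$, when it has the other parity.

Each projection computed by its reference oracle is conditionally independent of the indices in its hidden blocks. Likewise, the output is conditionally independent of $\iota_{p,T}$ for the unfinished chains.

Let $\mathcal G$ be the event that both of the following hold:

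- Every such projection has $|u_{p,j}|\le\delta/2$ in all blocks hidden from its client.
- If $\|\bar x\|\le3B$, then $|u_{p,T}(\bar x)|\le\delta/2$ for every unfinished chain.

This event concerns at most $sRH+1$ vectors, each of norm at most $3B$. Each has at most $36B^2/\delta^2$ coordinates exceeding $\delta/2$ in absolute value. Therefore
$$\mathbb P(\mathcal G^c)\le\frac{36(sRH+1)B^2}{\delta^2n_0}\le\frac18 .$$

**Coupling.** A link $j\ge q_p+2$ held by a client involves only blocks hidden from that client, and possibly $u_{p,T+1}=0$. On $\mathcal G$, the reference projection satisfies all these links. A projection onto a larger set that lands in a smaller set is also the projection onto the smaller set.

By Proposition 3.3(I) and induction over oracle calls, the open run equals the reference run on $\mathcal G$. If $p^*$ is unfinished, its closing link always has index at least $q_{p^*}+2$. In that case the closed run also equals the reference run on $\mathcal G$.

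**Conclusion.** Suppose (i) fails. By Proposition 3.3(II-i), the open run outputs $t\ge B/2$ with probability at least $7/8$. Also, $p^*$ is unfinished with probability at least $7/8$. These two events and $\mathcal G$ hold together with probability at least $5/8$. When they do, Proposition 3.3(III) shows that the closed run has
$$\bar g_\eta(\bar x)\ge\frac{L_g\Gamma B^2}{2^{15}\cdot324}\ge2^{-24}L_g\Gamma B^2 .$$
Averaging over the indices and $p^*$ yields a fixed closed instance satisfying (ii). ∎

### A.3 Proof of Corollary 4.2

Use $f^{\rm c}$ with $\mu=2\bar\Delta/B^2\le L_f$. On open instances $\Delta=0$, so $f(\bar x)-f^*\ge0$. Markov's inequality gives
$$\mathbb P\big[f(\bar x)-f^*\ge\mu B^2/9\big]\le\frac{9\,\varphi(\sqrt2B)}{2\bar\Delta}\le\frac18 .$$
Thus alternative (ii) of Theorem 4.1 holds, and the expectation bound follows. ∎

### A.4 Proof of Proposition 4.3

Split the clients as evenly as possible into $d=8sR$ groups. Write $x=(t,u_1,\dots,u_d)$ and $G=\sqrt{\eta L_g}/2$. Draw independent uniform signs $\chi_p$. In an open instance, group $p$ holds
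$$h(x)=G\Big(\frac t{16\sqrt d}-\chi_pu_p\Big)+\omega\|x\|^2 .$$
In a closed instance, an independent uniform group $p^*$ instead holds $Gt+\omega\|x\|^2$. Let $h_0=\omega\|x\|^2-1$.

Every local constraint satisfies $\|\nabla h\|^2\le2G^2+4\omega h$. By the chain rule, $r_\eta\circ h$ is $(L_g/2+6\omega)$-smooth. Similarly, $g_{0,\eta}$ is $(6\omega+4\omega/\eta)$-smooth. So Assumption 2.1 holds for small $\omega$.

In an open instance, $0$ is feasible, and $(B,\chi B/(8\sqrt d))$ is strictly feasible for small $\omega$. The proof of Proposition 3.3(II-i) therefore applies. In a closed instance, feasibility forces $t\le0$, so $x^*=0$. Small negative multiples of $e_1$ are strictly feasible.

Suppose the first alternative fails. The open run contacts at most $d/8$ groups. With probability at least $3/4$, it outputs $t\ge B/2$ and misses $p^*$, in which case the closed run is identical.

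Condition on such a transcript and on $p^*$. At least $3d/4$ other groups are uncontacted, and each contains at least $m/(2d)$ clients. For each of them, $\chi_pu_p\le0$ with probability at least $1/2$. Its penalty is then at least
$$r_\eta\Big(\frac{GB}{32\sqrt d}\Big)=\frac{L_gB^2}{8192\,d},$$
where we used $L_gB^2\le\eta sR$. Averaged over closed instances,
$$\mathbb E[\bar g_\eta(\bar x)]\ge\frac34\cdot\frac{3d}4\cdot\frac1{2d}\cdot\frac12\cdot\frac{L_gB^2}{8192\,d}\ge\frac{2^{-19}L_gB^2}{sR}.\qquad∎$$

### A.5 Proof of Theorem 4.4

We allow any $B\in[D,\infty]$, since Section A.7 needs finite $B$.

**Weights.** Let $A_k=\gamma W_Mk(k+1)/2$ and $A=A_K=1/(2\alpha)$. The definitions give
$$KM\ge R/3,\qquad W_M\ge Mw_M/2,\qquad M/w_M=\max\{1,M/s\}\le R^2\Gamma .$$
Hence $A\ge\gamma Mw_MK^2/4\ge\gamma/(36\Gamma)$, so $\gamma\le18\Gamma/\alpha$. Each $F_i$ is convex and $L$-smooth, with $L=L_f+2\rho L_g\le\alpha/(576\Gamma)$. Thus $\gamma L\le1/32$.

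At step $(k,j)$, put
$$a=\gamma kw_j,\qquad b=\gamma\tfrac{k(k-1)}2w_j,\qquad P=\gamma\tfrac{k(k+1)}2W_j,\qquad P^-=P-a-b .$$
Then $Py=P^-x+b\hat x_k+az$ and $Px^+=P^-x+b\hat x_k+az^+$. Since $W_j\ge w_j^2/2$, we have $La^2/(2P)\le1/4$. Over all steps, $\sum a=A$ and $\max a=\gamma Kw_M\le12A/R$. Therefore
$$\sum a^2\le12A^2/R.\tag{4}$$

**One step.** Let $\ell$ be the linearization of $F$ at $y$, and let $\xi=v-\nabla F(y)$. Smoothness and convexity give
$$PF(x^+)\le P^-F(x)+b\,\ell(\hat x_k)+a\,\ell(z^+)+\tfrac14\|z^+-z\|^2 .$$
The projection step gives
$$a\langle v,z^+-x^*\rangle\le\tfrac12\|z-x^*\|^2-\tfrac12\|z^+-x^*\|^2-\tfrac12\|z^+-z\|^2 .$$
Define
$$\begin{aligned}Y&=a\big(F(x^*)-\ell(x^*)\big)+b\big(F(\hat x_k)-\ell(\hat x_k)\big)\ge0,\\ X&=a\langle\xi,x^*-z\rangle+\min\{a^2\|\xi\|^2,\ 2Ba\|\xi\|\},\end{aligned}$$
omitting the second entry of the minimum when $B=\infty$. Then $a\langle\xi,x^*-z^+\rangle-\frac14\|z^+-z\|^2\le X$. Since $F(x^*)=f^*$, we obtain
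$$P\big(F(x^+)-f^*\big)+\tfrac12\|z^+-x^*\|^2\le P^-\big(F(x)-f^*\big)+b\big(F(\hat x_k)-f^*\big)+\tfrac12\|z-x^*\|^2+X-Y .$$
In epoch $k$, the first $P^-$ is zero and each later $P^-$ is the preceding $P$. The last $P$ is $A_k$, and the weights $b$ sum to $A_{k-1}$. The inequalities therefore telescope exactly:
$$A\big(F(\bar x)-f^*\big)\le\tfrac12D^2+\sum(X-Y).\tag{5}$$

**Variance.** Let $\mathbb E_-$ denote expectation given everything before the step. Then $\mathbb E_-\xi=0$. Put $o_1=x^*$ and $o_k=\hat x_k$ for $k\ge2$. Let $e_k$ be the variance of $\nabla F_i(o_k)-c_i$ over a uniform client $i$. The penalty gradients vanish at $x^*$, so $e_1\le\nu^2$. For $k\ge2$, $\mathbb Ee_k\le\sigma^2/H$.

Smooth convexity gives
$$\frac1m\sum_i\|\nabla F_i(y)-\nabla F_i(o_k)\|^2\le2L\big(F(o_k)-\ell(o_k)\big).$$
Sampling without replacement has no more variance than sampling with replacement. Hence
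$$S\triangleq a^2\,\mathbb E_-\|\xi\|^2\le\frac{4La^2}s\big(F(o_k)-\ell(o_k)\big)+Z,\qquad Z\triangleq\frac{a^2}s\Big(\frac{\sigma^2}H+2e_k\Big).$$
Now $4La^2/s\le\gamma k^2w_j/8$. This is at most $a/2$ for $k=1$ and at most $b/2$ for $k\ge2$. Using (4), we conclude that
$$\mathbb E_-X\le S\le\frac Y2+Z,\qquad \mathbb E\sum Z\le\frac{36A^2\nu^2}{sR}=\frac{9\nu^2}{\alpha^2sR}.\tag{6}$$
Taking expectations in (5) gives
$$\mathbb E[f(\bar x)-f^*]+\rho\,\mathbb E[\bar g_\eta(\bar x)]\le\mathcal E .$$
Part (i) follows from $\bar g_\eta\ge0$, and part (ii) from $f-f^*\ge-\Delta$. ∎

### A.6 Proof of Corollary 4.5

The upper bound is Theorem 4.4 with $\nu=0$. For the lower bound, apply Corollary 4.2 with $\varphi(D)=\alpha D^2$, $\bar\Delta=72\alpha B^2$ and $\varepsilon=1$. Then (2) yields $73\alpha\beta B^2\ge2^{-25}L_g\Gamma B^2$. ∎

### A.7 Proof of Theorem 4.8

We use the inequality of Dubins & Savage (1965). If $U_r$ are martingale differences with finite conditional variances $v_r$, then for all $\kappa,c>0$,
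$$\mathbb P\Big[\exists N:\ \sum_{r\le N}U_r\ge\kappa\sum_{r\le N}v_r+c\Big]\le\frac1{1+\kappa c}.$$

Put $\pi=\tau/(3J)$ and $V=70\cdot2304\,L_g\Gamma B^2/\pi$. For $l=0,\dots,J-1$, run Algorithm 1 with radius $B$ and $\alpha_l=2^l\alpha_0$. Denote its penalty by $\rho_l$ and its output by $x_l$, and write $g_l=\bar g_\eta(x_l)$.

**Each run.** In Section A.5 we have $|X|\le4Ba\|\xi\|$, so the conditional variance of $X$ is at most $16B^2S$. Apply the inequality with $\kappa=1/(16B^2)$ and $c=16B^2/\pi$. By (6), with probability at least $1-\pi$,
$$\sum X\le2\sum S+\frac{16B^2}\pi\le\sum Y+2\sum Z+\frac{16B^2}\pi .$$
By (6) and Markov's inequality, $\sum Z\le9B^2/\pi$ with probability at least $1-\pi$. On both events, (5) gives $F(x_l)-f^*\le70\alpha_lB^2/\pi$. Equivalently,
$$f(x_l)-f^*\le\rho_l(V-g_l).\tag{7}$$

**Estimating the violation.** In at most $R$ further rounds, average $g_{0,\eta}(x_l)+g_{i,\eta}(x_l)$ over a uniform set of $\min\{m,sR\}$ clients. Call the result $\hat g_l$. It is exact if $m\le sR$. Otherwise, each summand lies in $[0,4L_gB^2]$, because $\|x_l-x^*\|\le2B$ and the penalties vanish with their gradients at $x^*$. The variance of $\hat g_l$ is then at most $4L_g\Gamma B^2g_l$. By Chebyshev's inequality, with probability at least $1-\pi$,
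$$|\hat g_l-g_l|\le\tfrac12\sqrt{Vg_l}\le\tfrac14(g_l+V).\tag{8}$$
Thus (7) and (8) hold for all $l$ with probability at least $1-\tau$. We work on this event.

**Selecting the output.** We mix the outputs for two adjacent penalties, a standard step in Lagrangian relaxation. Since $\alpha_{J-1}B^2\ge\Delta$, (7) gives $g_{J-1}\le2V$. By (8), there is therefore a first index $l$ with $\hat g_l\le9V$, and it satisfies $g_l\le13V$.

If $l=0$, return $x_0$. By (7), its suboptimality is at most $70\alpha_0B^2/\pi$.

If $l\ge1$, put $\hat g=\hat g_{l-1}>9V$ and $\vartheta=3V/\hat g$. Return $\bar x=\vartheta x_{l-1}+(1-\vartheta)x_l$. From (8),
$$g_{l-1}-V\ge\tfrac45\hat g-\tfrac65V\ge\tfrac23\hat g,\qquad g_{l-1}\le\tfrac43\hat g+\tfrac13V .$$
Convexity, (7) and $\rho_l=2\rho_{l-1}$ give
$$f(\bar x)-f^*\le-\tfrac23\vartheta\rho_{l-1}\hat g+2\rho_{l-1}V=0,\qquad \bar g_\eta(\bar x)\le\vartheta g_{l-1}+13V\le18V .$$
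Substituting the values of $\pi$, $V$ and $\alpha_0$ proves both bounds. ∎
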